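# Universality and Computational Limits for Community Detection in Dynamic Network Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Dynamic Stochastic Block Model of Ke and Honorio, in which the probability of each edge is scaled by a known function of earlier edges. In the classical model with two symmetric communities, the recovery thresholds are explicit and efficient algorithms attain them. We prove that feedback makes the model universal. For every Boolean circuit there is a dynamics whose graph reveals the value of the circuit on a set of hidden labels, and nothing else about those labels. The overhead is polylogarithmic, and each edge depends on a bounded number of earlier ones.

It follows that the model has a statistical-computational gap if and only if one-way functions exist, and that deciding whether its labels are recoverable is SZK-complete. We also find the sharp number of edges needed for exact recovery. If injective one-way functions exist, then just above that threshold there are dynamics for which exact recovery is possible but no polynomial-time algorithm beats random guessing.

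## 1 Introduction

Social networks are shaped by feedback. Two people are more likely to become friends if they are alike, but they must first meet, and who meets whom depends on the ties that already exist. Most of the theory of community detection leaves this out and assumes that edges are independent given the labels.

For the Stochastic Block Model (SBM) with two symmetric communities, that theory is essentially complete. There are explicit thresholds for beating random guessing [14, 15, 18] and for exact recovery [1, 16]. Efficient algorithms attain both thresholds, as well as the optimal accuracy [17, 22]. Computational gaps are predicted for many communities [6]. For small or numerous communities in dense graphs, gaps have been derived from planted clique assumptions [5, 8].

Ke and Honorio [11] added feedback to the two-community model. Pairs of nodes are visited in order. A pair becomes an edge with probability $pf$ within a community and $qf$ across communities, where $f$ depends on the earlier edges. They gave a non-recoverability condition through Fano's inequality, and asked for polynomial-time algorithms for their models. Two questions therefore remain. Where is the information-theoretic limit of a dynamic model, and can it be reached efficiently?

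One might expect the classical answers to carry over. The dynamics is public and sees only what the learner sees. Every observation is a noisy comparison of two labels. The likelihood is that of an independent-edge model with the realized values of $f$ substituted.

In this paper, we show that the classical answers fail completely. Our main result, Theorem 3, is that a dynamics can evaluate any circuit on hidden labels while disclosing only the output. Every efficiently samplable inference problem is thus contained in two-community detection, at any fixed level of homophily. Theorems 4 and 5 then identify the exact complexity of the two questions above. To our knowledge, no gap in community detection was previously known to be equivalent to one-way functions.

The construction rests on selection. Among many small groups of nodes, the dynamics keeps those whose edges happen to force a logical relation on their labels, and it then attaches these groups to other nodes. We borrow several ideas:

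- Evaluating a gate from a preprocessed random instance is due to Beaver [3].
- Obtaining nonlinear gates by post-selection and feed-forward follows Knill, Laflamme and Milburn [12].
- Our error reduction is a classical analogue of entanglement purification [4].
- Our control circuits use redundancy in the manner of von Neumann [21].

The closest work on feedback in block models is by Yun and Proutière [23, 24]. They design sampling rules that help the learner, and show that Kullback–Leibler divergences govern the optimal error. Theorem 1 is a counterpart of their result in which edges are counted and each pair is visited once. It provides the benchmark at which our hardness result holds.

Table 1 compares the classical and dynamic settings.

**Table 1.** Two symmetric communities without and with feedback.

| Question | Our result | Previous result (classical SBM) | Thm. |
|---|---|---|---|
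| Edges needed for exact recovery | $\frac{1}{2\kappa}n\log n$ | $\frac{p+q}{2(\sqrt p-\sqrt q)^2}n\log n$ [1, 16] | 1 |
| What one round of feedback encodes | Noisy 4-XOR | — | 2 |
| What bounded predecessor sets encode | Every circuit | — | 3 |
| Statistical-computational gap | If and only if one-way functions exist | None [1, 17, 22] | 4 |
| Deciding recoverability | SZK-complete | Explicit inequality [14, 15, 18] | 5 |

## 2 Dynamic Network Models

In this section we consider the general model and two of its subclasses. Throughout, $0<q<p<1$ are fixed rationals, constants may depend on them, and the learner knows the model.

### 2.1 Dynamic Stochastic Block Model

**Definition 1 (Dynamic Stochastic Block Model [11]).** The labels $Y^*\in\{\pm1\}^n$ are uniform. The pairs $i<j$ are visited in lexicographic order. Each pair has a *predecessor set* $\tau_{ij}$ of earlier pairs and an *exposure*
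$$f_{ij}=f_{|\tau_{ij}|}(A_{\tau_{ij}}),\qquad\text{where } f_k:\{0,1\}^k\to(0,1].$$
Given the labels and the earlier entries, $A_{ij}$ is Bernoulli with parameter $pf_{ij}$ if $y_i^*=y_j^*$, and $qf_{ij}$ otherwise.

If each $\tau_{ij}$ consists of all earlier pairs, then its size identifies the pair. The definition therefore covers arbitrary history-dependent exposures.

Since $Y^*$ and $-Y^*$ have the same likelihood, *exact recovery* means $\hat Y=\pm Y^*$. Partial success is measured by the *overlap* $\mathrm{ov}(\hat Y,Y^*)=|\langle\hat Y,Y^*\rangle|/n$, which is $o(1)$ for a random guess. We write $\mathrm{opt}$ for the largest expected overlap of any estimator, and $e(A)$ for the number of edges. Let
$$\kappa=\max\left\{\frac{\mathbb{KL}(p\|q)}{p},\ \frac{\mathbb{KL}(q\|p)}{q}\right\}.$$

**Theorem 1.** *Let $0<\varepsilon<1$.*

*(a) For every sequence of Dynamic Stochastic Block Models and estimators,*
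$$\mathbb P\Big(\hat Y=\pm Y^*\text{ and } e(A)\le(1-\varepsilon)\tfrac{n\log n}{2\kappa}\Big)\to0.$$

*(b) There are polynomial-time computable exposures and a polynomial-time estimator such that*
$$\mathbb P\Big(\hat Y=\pm Y^*\text{ and } e(A)\le(1+\varepsilon)\tfrac{n\log n}{2\kappa}\Big)\to1.$$

Notice that $(p+q)\kappa\ge(p-q)\log(p/q)\ge4(\sqrt p-\sqrt q)^2$. Feedback can thus reduce the classical number of edges by a factor of at least four.

### 2.2 Household Model

Our first subclass shows that feedback can also obstruct the learner. It has a single rule: a household with no internal ties looks for friends elsewhere.

Let $t=(p-q)/(2-p-q)$, and let $\phi\in(0,1)$ solve $(p-q)\phi/(2-(p+q)\phi)=t^2$.

**Definition 2 (Household Model).** There are $\lceil\alpha N\rceil$ households, followed by $N$ outsiders. A household has twelve nodes $z_k,h_k,a_k$ for $1\le k\le4$, with the $a_k$ listed last. It also has a public, independent, uniformly random list of distinct outsiders $i_1,\dots,i_4$.

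The pairs $\{z_k,a_k\}$ and $\{z_k,h_k\}$ have exposure $1$, and the pairs $\{a_k,h_l\}$ with $k\ne l$ have exposure $\phi$. If none of these becomes an edge, the four pairs $\{a_k,i_k\}$ have exposure $1$. All other exposures are $n^{-3}$.

The goal is to recover the labels of the outsiders. A *noisy 4-XOR sample* for a uniform secret $y\in\{\pm1\}^N$ consists of four random distinct indices and a sign with mean $\gamma y_{i_1}y_{i_2}y_{i_3}y_{i_4}$. The *noisy 4-XOR assumption* states that, for every fixed $0<\gamma<1$, no polynomial-time algorithm distinguishes $O(N)$ such samples from samples with uniform signs with non-vanishing advantage (see [2, 13]).

**Theorem 2.** *For every $\varepsilon>0$ and all large enough $\alpha$, some estimator has overlap at least $1-\varepsilon$ on the outsiders with probability $1-o(1)$. Under the noisy 4-XOR assumption, every polynomial-time algorithm has expected overlap $o(1)$ on the outsiders.*

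### 2.3 Boolean Model

In our second subclass the functions $f_k$ are fixed, and only the predecessor sets vary.

**Definition 3 (Boolean Model).** Every predecessor set has at most $k_0=\max\{3,\lceil q^{-3}\rceil\}$ elements. A pair has exposure $1$ in the following cases, and $n^{-3}$ otherwise:

- it has one predecessor, which is not an edge;
- it has two predecessors, and both are edges;
- it has at least three predecessors, and one or more is an edge.

We record the labels relative to the last node, as bits $x_v=\mathbf 1[y_v^*\neq y_n^*]$. Circuits consist of NAND gates, and their size counts gates, inputs and outputs.

**Theorem 3 (Universality).** *There is a constant $C$ such that the following holds for all large $n$. Let $g$ be a circuit with $m$ inputs and size $S\le n/\log^Cn$. Let $1\le K\le m$ and $1\le D\le\log^2n$ be integers. In polynomial time one can construct a Boolean Model on $n$ nodes, distinct nodes $u_1,\dots,u_m\ne n$, and disjoint sets $V_1,\dots,V_K$ of equal size covering all but $n/\log n$ nodes. At most $(D+1)n$ pairs have a predecessor.*

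*Write $X=(x_{u_1},\dots,x_{u_m})$, and let $o$ list the offsets $x_v\oplus X_j$ for $v\in V_j$ and $j\le K$. Then the following hold, with all algorithms running in polynomial time.*

*(i) The value $g(X)$ can be computed from $A$ with error probability at most $1/n$.*

*(ii) There is a randomized algorithm $\mathrm{Sim}$ such that $(X,A,o)$ and $(X,\mathrm{Sim}(g(X)))$ are within $1/n$ in total variation.*

*(iii) Given $A$ and $X_1,\dots,X_K$, each $x_v$ with $v\in\bigcup_jV_j$ can be computed with error probability at most $e^{-D(p-q)^2/2}+1/n$.*

*(iv) If $D\ge6\log n/(p-q)^2$, then given $A$ and $X$, the whole vector $x$ can be computed with error probability at most $1/n$.*

In words, detecting the communities is the same problem as inferring $X_1,\dots,X_K$ from $g(X)$, both statistically and computationally.

## 3 Computational Limits

In this section we use Theorem 3 to answer the two questions of the introduction. Algorithms may be randomized.

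### 3.1 Recovering the Labels

**Definition 4.** Consider a family of Dynamic Stochastic Block Models, one for each $n$.

- It is *efficient* if its exposures are rational and computable in time $\mathrm{poly}(n)$ from $n,i,j$ and the earlier entries.
- It has a *gap* if, for some $\varepsilon>0$, every polynomial-time algorithm has expected overlap at most $\mathrm{opt}-\varepsilon$ for all large $n$.
- It is *opaque* if every polynomial-time algorithm has expected overlap $o(1)$.

**Theorem 4.** *The following are equivalent.*

*(a) One-way functions exist.*

*(b) Some efficient family has a gap.*

*(c) For every $\varepsilon>0$, some efficient opaque family of Boolean Models has $O(n)$ expected edges and $\mathrm{opt}\ge1-\varepsilon$ for all large $n$.*

*If injective one-way functions exist, then some efficient opaque family admits exact recovery with probability $1-o(1)$. It can be chosen to consist of Boolean Models with $O(n\log n)$ expected edges. Alternatively, for any $\varepsilon>0$, it can be chosen to have at most $(1+\varepsilon)\frac{n\log n}{2\kappa}$ edges with probability $1-o(1)$.*

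Notice that any gap in any efficient family implies an almost total gap at bounded average degree. By Theorem 1, the constant $1/(2\kappa)$ cannot be lowered.

### 3.2 Deciding Recoverability

Let SZK denote the class of promise problems with statistical zero-knowledge proofs.

**Theorem 5.** *Given the predecessor sets of a Boolean Model, deciding whether $\mathrm{opt}\ge0.99$ or $\mathrm{opt}\le0.01$ is SZK-complete under polynomial-time many-one reductions.*

The class SZK contains graph isomorphism and quadratic residuosity. Unless all its problems are efficiently solvable, no efficiently checkable condition describes the information-theoretic limit of dynamic models, even coarsely.

## 4 Concluding Remarks

A general theory of efficient community detection under feedback must restrict the dynamics, and bounding the predecessor sets is not enough. Several questions remain. First, our hard dynamics are designed, and we make no claim about particular rules such as triadic closure. Second, some pairs in our constructions have constant exposure, and we do not know whether a gap can occur when all exposures are $O(1/n)$. It would also be interesting to remove injectivity from Theorem 4, and to treat the Dynamic Latent Space Model of [11].

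## A Dynamic Network Models

### A.1 Reading Labels from Exposed Pairs

Put $\bar p=(p+q)/2$, $\Delta=(p-q)/2$ and $\lambda=\lceil\log^2n\rceil$. A probability is *negligible* if it is $n^{-\omega(1)}$. We drop the star from the true labels.

In all constructions we allow exposure $0$. Replacing it by $n^{-3}$ changes the law of $(Y,A)$ by at most $1/(2n)$ in total variation. A pair with exposure $1$ is *exposed*.

Take independent uniform variables $\xi_{ij}\in[0,1]$. Let $\bar A_{ij}$ be $\mathbf 1[\xi_{ij}\le p]$ if $y_i=y_j$, and $\mathbf 1[\xi_{ij}\le q]$ otherwise. A model with exposures in $\{0,1\}$ is realized by setting $A_{ij}=\bar A_{ij}$ on exposed pairs and $A_{ij}=0$ elsewhere.

**Lemma 1.** *Fix the labels.*

*(a) If $|H|=\lambda$ and $u\neq v$, then $\sum_{w\in H\setminus\{u,v\}}(\bar A_{wu}-\bar p)(\bar A_{wv}-\bar p)$ has sign $y_uy_v$, except with negligible probability.*

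*(b) If $|H|=D$ and $v\notin H$, then $\sum_{w\in H}y_w(\bar A_{wv}-\bar p)$ has sign $y_v$, except with probability at most $e^{-D(p-q)^2/2}$.*

*Proof.* In (a) the terms are independent, lie in $[-1,1]$, and have mean $\Delta^2y_uy_v$. In (b) they are independent, lie in intervals of length $1$, and have mean $\Delta y_v$. Apply Hoeffding's inequality. ∎

By (a), if all pairs within $H$ and between $H$ and a set $U$ are exposed, then the labels of $H\cup U$ can be read up to a common sign.

### A.2 Proof of Theorem 1

*Part (a).* Let $n\ge3$, and let $y^v$ be $y$ with coordinate $v$ flipped. Define
$$R(y)=\sum_v P(A\mid y^v)/P(A\mid y).$$
The posterior probability of $\{\pm y\}$ is at most $1/(1+R(y))$. Hence
$$\mathbb P(\hat Y=\pm Y,\ R(Y)>\log n)\le1/\log n.\tag{1}$$

Let $\ell_{ij}$ be the log-likelihood ratio of $A_{ij}$, given the earlier entries, between the true value of $y_iy_j$ and its opposite. The exposures are functions of $A$, so $R(Y)=\sum_v\exp(-\sum_{j\ne v}\ell_{vj})$. If $R(Y)\le\log n$, Jensen's inequality gives
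$$2\sum_{i<j}\ell_{ij}\ge n(\log n-\log\log n).\tag{2}$$

Fix $\delta>0$ and put $Z_{ij}=\ell_{ij}-(\kappa+\delta)A_{ij}$. Condition on $Y$ and the earlier entries, and write $f=f_{ij}$. Convexity gives $\mathbb{KL}(pf\|qf)\le f\,\mathbb{KL}(p\|q)\le\kappa pf$, and the same holds with $p$ and $q$ exchanged. Thus $\mathbb EZ_{ij}\le-\delta qf$.

Also, $|Z_{ij}|=O(1)$ on an edge and $|Z_{ij}|=O(f)$ on a non-edge, so $\mathbb EZ_{ij}^2=O(f)$. For a small constant $s>0$, it follows that
$$\mathbb Ee^{sZ_{ij}}\le1+s\,\mathbb EZ_{ij}+s^2\,\mathbb EZ_{ij}^2\le1.$$
Iterating over the pairs and applying Markov's inequality gives $\mathbb P(\sum Z_{ij}\ge n)\le e^{-sn}$. With (1) and (2), outside an event of probability $o(1)$, exact recovery implies
$$(\kappa+\delta)\,e(A)\ge(1/2-o(1))\,n\log n.$$
Taking $\delta$ small proves (a).

*Part (b).* For later use, we give a scheme on $N$ nodes, where $\sqrt n\le N\le n$, with error probability $o(N/n)$.

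Let $B$ be the first $\lambda$ nodes and $B'$ the last $\lambda$. Expose all pairs from $B$ to $B\cup B'$. By Lemma 1(a), at negligible cost we may treat the labels of $B\cup B'$ as known relative to the last node.

Expose each remaining node $v$ to $\lceil\sqrt{\log n}\rceil$ nodes of $B$, and let $\tilde y_v$ be the estimate from Lemma 1(b). Given these estimates, the labels are independent, and each differs from its estimate with probability $o(1)$.

Let $(\pi,\pi')$ be whichever of $(p,q)$ and $(q,p)$ satisfies $\kappa=\mathbb{KL}(\pi\|\pi')/\pi$. Put
$$L=\lceil(1+\varepsilon/2)\log n/\mathbb{KL}(\pi\|\pi')\rceil.$$
If $\pi=p$, expose disjoint cliques of size $L+1$ within the estimated classes. If $\pi=q$, expose disjoint copies of $K_{L,L}$ between them. In expectation, $o(N)$ nodes are left uncovered. A covered node *passes* if the fraction of its $L$ pairs that become edges is within $\delta$ of $\pi$.

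Given the estimates and $y_v$, these $L$ outcomes are independent. Their means are $\pi+o(1)$ if $\tilde y_v=y_v$, and $\pi'+o(1)$ otherwise. A correctly estimated node therefore passes with probability $1-o(1)$. For small $\delta$, Chernoff's bound shows that a wrongly estimated node passes with probability at most $n^{-1-\varepsilon/4}$.

Nodes that pass keep their estimates. Every other node outside $B\cup B'$ is exposed to $\lceil6\log n/(p-q)^2\rceil$ nodes of $B'$. These pairs come after all its test pairs in lexicographic order, and they give its label with error at most $n^{-3}$. The total error probability is $o(N/n)$.

There are at most $NL(\pi+\delta)/2$ edges between nodes that pass. The expected number of other edges is $o(N\log n)$. Take $N=n$ and $\delta$ small, and apply Markov's inequality. ∎

### A.3 Proof of Theorem 2

We identify household nodes with their labels. A non-edge at exposure $f$ has likelihood proportional to $1-\frac{(p-q)f}{2-(p+q)f}y_uy_v$. Condition on a household having no internal edge, an event of constant probability $\pi_0>0$. Summing over the $z_k$ leaves the weight
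$$\prod_k(1+t^2a_kh_k)\prod_{k\ne l}(1-t^2a_kh_l).$$
Let $\tanh J=t^2$. Summing over the $h_l$ leaves a weight proportional to
$$\prod_l\cosh\Big(J\big(2a_l-\textstyle\sum_ka_k\big)\Big)=\begin{cases}\cosh^4(2J)&\text{if }a_1a_2a_3a_4=1,\\ \cosh(4J)&\text{otherwise.}\end{cases}$$
The first value exceeds the second by $\sinh^4(2J)$. Hence $a$ has law $(1+\gamma a_1a_2a_3a_4)/16$ for a constant $\gamma\in(0,1)$.

*Recovery.* For each household, let $Q=\prod_k(A_{a_ki_k}-\bar p)$ if it has no internal edge, and $Q=0$ otherwise. Fix the outsiders' labels $y$ and a candidate $\hat y$. The variables $Q\prod_k\hat y_{i_k}\in[-1,1]$ are independent across households, with mean
$$\pi_0\gamma\Delta^4\big(\mathrm{ov}(\hat y,y)^4+O(1/N)\big).$$
By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all $2^N$ empirical averages are within $2/\sqrt\alpha$ of their means. For large $\alpha$, the candidate with the largest average then has overlap at least $1-\varepsilon$.

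*Hardness.* Put $b_k=a_ky_{i_k}$. In a household with no internal edge, the product of the $b_k$ has mean $\gamma\prod_ky_{i_k}$. Given this product, $b$ is uniform among the vectors with that product. The four outside entries depend only on $b$, and the internal entries are independent of $y$. We can therefore generate the graph from one noisy 4-XOR sample per household.

Suppose an algorithm has expected overlap at least $2\delta$ for infinitely many $N$. Its output $\hat y$ then has overlap at least $\delta$ with probability at least $\delta$. Take $N$ fresh samples, with signs $s$, and accept if the average of $s\prod_k\hat y_{i_k}$ exceeds $\gamma\delta^4/2$. This test accepts with probability at least $\delta-o(1)$ on 4-XOR samples, and $o(1)$ on uniform signs. This contradicts the assumption. ∎

### A.4 Proof of Theorem 3

We first evaluate $g$ with exact comparisons. We then show how noisy edges can control later exposures, and finally assemble the model. Write $\tilde O(S)$ for $S\lambda^{O(1)}$.

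To *compare* $u$ and $v$ is to learn $x_u\oplus x_v$. To *open* $u$ is to compare it with node $n$. A *protocol* acts on *trial nodes* and on *registers*, which include $n,u_1,\dots,u_m$. It has two phases.

1. It observes $\bar A$ on a fixed set of pairs of trial nodes, and makes a fixed set of comparisons.
2. It goes through a fixed list of comparisons between registers, and makes or skips each one according to the transcript so far.

**Lemma 2.** *There is a protocol with $\tilde O(S)$ nodes and operations, each of whose decisions is computed by a circuit of size $\lambda^{O(1)}$. Up to negligible error, its transcript $T$ satisfies the following, with all maps computable in polynomial time.*

*(a) $T$ determines $g(X)$.*

*(b) $T$ and $X$ determine the bits of all protocol nodes.*

*(c) $(X,T)$ has the law of $(X,\mathrm{Sim}_0(g(X)))$ for a randomized algorithm $\mathrm{Sim}_0$.*

*Proof.* For each gate we prepare $\lambda$ triples of registers. The bits of each triple will be an unknown uniform row of the NAND table
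$$\mathcal N=\{001,011,101,110\}.$$
All preparation precedes the evaluation of the circuit.

*Trials.* A trial uses three new registers, with bits $r=(r_1,r_2,r_3)$, and five new trial nodes. Observe the ten pairs among the five nodes. Compare the five nodes, respectively, with node $n$, the first register, the second, the third, and the third again. The triple *survives* if there is no edge and all five answers are $0$. This has probability at least $(1-p)^{10}/32$. Open every triple that does not survive.

When the five answers are $0$, the trial nodes have bits $0,r_1,r_2,r_3,r_3$. With $w=r_1+r_2+2r_3$, exactly $w(5-w)$ of their pairs join different communities. Put $\rho=(1-q)/(1-p)>1$ and
$$\mu_s(r)\propto\rho^{\,s\,w(5-w)}.$$
By Bayes' rule, a surviving triple has law $\mu_1$.

The set $\mathcal N$ is exactly the set where $w\in\{2,3\}$. Hence $w(5-w)$ equals $6$ on $\mathcal N$ and is at most $4$ elsewhere. It follows that
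$$d_{\mathrm{TV}}\big(\mu_s,\mathrm{Unif}(\mathcal N)\big)\le\rho^{-2s}.\tag{3}$$

*Purification.* In one round, pair up the surviving triples of a gate, and compare the two triples of each pair coordinate by coordinate. If they agree, only the first is kept as a survivor. Otherwise open both. Open any unpaired triple as well.

Two independent triples with law $\mu_s$ agree with probability $\sum_r\mu_s(r)^2\ge1/8$, and their common value then has law $\mu_{2s}$. Different pairs involve disjoint nodes, and the pairing depends only on the transcript. Therefore, given the transcript, the survivors of $h$ rounds are independent with law $\mu_{2^h}$.

Take $h=\lceil\log_2\lambda\rceil$, and start each gate with $\lceil64(1-p)^{-10}32^h\lambda\rceil=O(\lambda^6)$ trials. By Chernoff's bound, except with negligible probability, at least $32^h\lambda$ triples survive the trials and each round retains at least a $1/32$ fraction. Keep $\lambda$ final survivors and open the rest. By (3), at negligible cost we may take the kept triples to be independent and uniform on $\mathcal N$, given the transcript. They are independent of $X$ and of all unused registers.

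*Evaluation.* Each wire $e$ has a register $u_e$. We maintain a public bit $t_e$ such that the value of the wire on input $X$ is
$$\mathrm{val}(e)=x_{u_e}\oplus t_e.\tag{4}$$
Input wires use $u_1,\dots,u_m$ and have $t_e=0$. Every other wire uses a new register.

Process the gates in topological order. Consider a gate with inputs $e,e'$ and output $e''$. For each of its $\lambda$ triples, compare the first register with $u_e$ and the second with $u_{e'}$. Select the first triple whose answers are $(t_e,t_{e'})$. By (4), it has $r_1=\mathrm{val}(e)$ and $r_2=\mathrm{val}(e')$, and hence $r_3=\mathrm{val}(e'')$. Compare its third register with $u_{e''}$, and let $t_{e''}$ be the answer. Then (4) holds for $e''$. If a gate has no suitable triple, skip its remaining comparisons. After the last gate, open the registers of the output wires.

Consider any comparison made at a gate. It involves a new bit, which is $r_1$, $r_2$ or $x_{u_{e''}}$. This bit is uniform and independent of $X$ and the earlier answers, because the first two coordinates of a uniform element of $\mathcal N$ are independent and uniform. The other bit in the comparison is a function of $X$ and the earlier answers.

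Therefore, given $X$ and the preparation transcript, all answers at gates are independent and uniform. In particular, a gate lacks a suitable triple with probability $(3/4)^\lambda$, which is negligible.

*Conclusions.* Part (a) follows from (4).

For (b), equation (4) gives the bits of the wire registers. The answers at gates then give the first two bits of each kept triple, and the NAND relation gives the third. Every other triple was opened, or is linked by equalities to an opened or kept triple. Every trial node was compared with a register.

For (c), $\mathrm{Sim}_0$ runs the preparation on bits of its own. It answers the comparisons at gates uniformly at random. It answers the opening of an output wire $e$ with $\mathrm{val}(e)\oplus t_e$, which it knows from $g(X)$.

Finally, let the fixed list contain, stage by stage, every comparison that could be made. There are $\lambda^{O(1)}$ per gate. Each decision is a polynomial-time function of the entries belonging to one gate and to the gates feeding it. It therefore has a circuit of size $\lambda^{O(1)}$. ∎

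Next we implement the decisions. Give the pairs $(1,2)$ and $(1,3)$ no predecessors, so that they are never edges. Using them as padding, Definition 3 lets us expose a later pair in any of four ways:

- always;
- when a given earlier pair is not an edge;
- when two given earlier pairs are both edges;
- when at least one of up to $k_0$ given earlier pairs is an edge.

A *scratch pair* consists of two new consecutive nodes. Let $W=k_0^d$ be the least power of $k_0$ with $W\ge\lambda^3$. A *bundle* is a set of $W$ scratch pairs, and it is *on* if it contains an edge.

**Lemma 3.** *Let $\Gamma$ be a circuit of size $\lambda^{O(1)}$ with one output, whose inputs are earlier entries of $A$. Using $\lambda^{O(1)}$ scratch pairs, one can build a bundle that is on if and only if $\Gamma=1$, except with negligible probability. This holds conditionally on any labels and earlier entries.*

*Proof.* By De Morgan's laws, we may assume that $\Gamma$ consists of binary AND and OR gates applied to literals. For a literal, use a bundle whose pairs are exposed when the literal is true. It errs with probability at most $(1-q)^W$.

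A *tree* on a bundle is a $k_0$-ary tree of depth $d$ whose leaves are the pairs of the bundle. Each internal vertex is a new scratch pair, exposed when one of its children is an edge. If the bundle is off, the root is not an edge. If the bundle is on, following a single path shows that the root is an edge with probability at least $q^d\ge W^{-1/3}$.

For a gate, build a tree on each of its two input bundles. Add one scratch pair, exposed according to the AND or the OR of the two roots. Repeat this $W$ times with new scratch pairs, and let the $W$ final pairs form the output bundle.

If the gate is false on the states of its input bundles, the output bundle is off. If it is true, each repetition independently produces an edge with probability at least $qW^{-2/3}$. The output bundle is then off with probability at most $\exp(-qW^{1/3})\le e^{-q\lambda}$. A union bound over the gates completes the proof. ∎

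We can now prove the theorem.

*Construction.* Every node outside the protocol is assigned a protocol node as its *base*. A *helper set* is a set $H$ of $\lambda$ new nodes with a common base $u$, such that all pairs within $H\cup\{u\}$ are always exposed. List the nodes in the following order.

1. Nodes $1,2,3$, with base $n$.
2. The trial nodes. The pairs observed by the protocol are always exposed.
3. For each first-phase comparison of $u$ and $v$, a helper set with base $u$. Its pairs to $v$ are always exposed.
4. For each second-phase comparison of $u$ and $v$, in order, the scratch nodes of its control circuit, with base $n$. These are followed by $W$ helper sets with base $u$, one for each pair of the output bundle. The pairs from such a set to $v$ are exposed when the corresponding pair of the bundle is an edge.
5. For each $j\le K$, a helper set $H_j$ and the set $V_j$, all with base $u_j$. Each node of $V_j$ is always exposed to $D$ nodes of $H_j$.
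6. Fewer than $K$ spare nodes, which make the total equal to $n$, and a helper set $H_0$, all with base $n$. The set $H_0$ is always exposed to nodes $1,2,3$, the scratch nodes and the spare nodes.
7. The registers, ending with node $n$.

All other pairs have no predecessors.

We read a transcript from $A$ as follows. A second-phase comparison is skipped if its bundle is off. Any other comparison is answered by applying Lemma 1(a) to its first helper set whose pairs to $v$ are exposed. The control circuit in item 4 reads the transcript entries that it needs in this way, and then computes the protocol's decision. It has size $\lambda^{O(1)}$, and we implement it by Lemma 3.

Every entry read by this circuit has an endpoint listed before the circuit's scratch nodes. Every pair that it controls has both endpoints listed after them. The predecessor sets therefore respect the lexicographic order.

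The nodes outside $\bigcup_jV_j$ number $\tilde O(S)$, and at most $Dn+\tilde O(S)$ pairs have a predecessor. The size bounds follow for large $C$.

*Correctness.* Let $T$ be the transcript of the protocol on the true bits and $\bar A$. Let $\mathcal E$ be the event that Lemma 1(a) gives the correct sign for every helper set and every two nodes, and that no control circuit errs. Its complement is negligible.

By induction along the list of comparisons, on $\mathcal E$ the transcript read from $A$ equals $T$. Moreover, the pairs from a helper set to $v$ are exposed only for comparisons made in $T$. Lemma 2(a) now gives (i).

Define the *offset* of a non-protocol node $w$ to be $x_w\oplus x_{\mathrm{base}(w)}$. On $\mathcal E$, the graph reveals the offsets of all such nodes outside $\bigcup_jV_j$. Applying Lemma 1(b) to the nodes of $V_j$ gives (iii). If $D\ge6\log n/(p-q)^2$, all offsets are correct except with probability $n^{-2}$ plus a negligible term. Lemma 2(b) supplies the bits of the bases, which gives (iv).

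*Simulation.* Let $\omega$ consist of all offsets, together with the variables $\xi_{ij}$ of all pairs not observed by the protocol. The offsets are independent uniform bits, and $\omega$ is independent of $(X,T)$. A pair that can be exposed is of one of three kinds.

- It is observed by the protocol, and then its entry is part of $T$.
- It joins two nodes with the same base, or a node and its base. Its entry in $\bar A$ is then a function of $\omega$.
- It joins a helper $w$ to $v$ in a comparison of $u$ and $v$. Here $x_w\oplus x_v=(x_w\oplus x_u)\oplus(x_u\oplus x_v)$. If the comparison is made in $T$, its entry in $\bar A$ is a function of $(T,\omega)$.

Let $\Psi(T,\omega)$ run the dynamics using these entries, with $0$ for pairs of the third kind whose comparison is skipped. It outputs the resulting graph and the offsets on $\bigcup_jV_j$. On $\mathcal E$ we have $\Psi(T,\omega)=(A,o)$.

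Define $\mathrm{Sim}(z)=\Psi(\mathrm{Sim}_0(z),\omega)$ with a fresh $\omega$. By Lemma 2(c), its error is negligible. Restoring the exposures $n^{-3}$ adds at most $1/(2n)$ to each error above, so (i)–(iv) hold as stated. ∎

## B Computational Limits

### B.1 Results from Cryptography

We use three known results.

**Fact 1** [7, 9, 19]. If one-way functions exist, there is a polynomial-time map $\mathrm{Com}(b;r)$, with $b\in\{0,1\}$ and uniform $r\in\{0,1\}^{\mathrm{poly}(k)}$, that has two properties.

- No polynomial-time algorithm distinguishes $\mathrm{Com}(0;r)$ from $\mathrm{Com}(1;r)$ with advantage $1/\mathrm{poly}(k)$ for infinitely many $k$.
- Except with probability $2^{-k}$, the value $\mathrm{Com}(b;r)$ determines $b$.

If $F$ is an injective one-way function, one can take the injective map $\mathrm{Com}(b;s,s')=(F(s),s',\langle s,s'\rangle\oplus b)$.

**Fact 2** [10]. Suppose that one-way functions do not exist, and that $(U_n,U_n')$ is samplable in polynomial time. Then some polynomial-time algorithm $I$ makes $(I(1^n,U_n'),U_n')$ and $(U_n,U_n')$ within $n^{-2}$ in total variation, for infinitely many $n$.

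**Fact 3** [20]. Fix $0<\eta\le1/3$. Given two circuits with uniform inputs, deciding whether their output laws have total variation distance at least $1-\eta$ or at most $\eta$ is SZK-complete.

### B.2 Proof of Theorem 4

Clearly (c) implies (b).

*(a) implies (c).* Let $K=k=\lfloor n^{1/c}\rfloor$, and define
$$g(X_1,\dots,X_K,r_1,\dots,r_K)=\big(\mathrm{Com}(X_j;r_j)\big)_{j\le K}.$$
Choose the integer $c\ge3$ so that $g$ has size at most $\sqrt n$. Apply Theorem 3 with a constant $D$. The resulting family is efficient and has $O(n)$ expected edges.

An unbounded estimator reads $g(X)$, finds $X_1,\dots,X_K$ by exhaustive search, and applies (iii). Its expected overlap is at least $1-2e^{-D(p-q)^2/2}-o(1)$. This exceeds $1-\varepsilon$ for large $D$.

Suppose that a polynomial-time algorithm has expected overlap at least $4\delta$ for infinitely many $n$. For those $n$, its overlap is at least $2\delta$ with probability at least $2\delta$. We build a test that receives $(b,g(X))$, where $b$ is either $(X_1,\dots,X_K)$ or an independent uniform string. By Fact 1 and a hybrid argument, these two cases are computationally indistinguishable.

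The test chooses $n$ uniformly among the $\mathrm{poly}(k)$ values with $\lfloor n^{1/c}\rfloor=k$. It draws $(A,o)$ from $\mathrm{Sim}(g(X))$ and runs the algorithm on $A$ to obtain $\hat y$. It accepts if $|Z|\ge\delta$, where
$$Z=\frac1n\sum_{j=1}^K(-1)^{b_j}\sum_{v\in V_j}(-1)^{o_v}\hat y_v.\tag{5}$$

In the true model with $b=(X_1,\dots,X_K)$, the value $|Z|$ is within $1/\log n$ of the overlap. By (ii), in the first case the test therefore accepts with probability at least $1/\mathrm{poly}(k)$, for infinitely many $k$.

In the second case, $Z$ is a sum of independent signs with coefficients of size at most $1/K$. The test then accepts with probability at most $2e^{-\delta^2K/2}$. This contradiction shows that the family is opaque.

*(b) implies (a).* Suppose that one-way functions do not exist, and take any efficient family. The pair $(Y,A)$ is samplable up to exponentially small error. By Fact 2, for infinitely many $n$ we can efficiently draw $2n$ independent samples from the posterior of $Y$, with total error $O(1/n)$. We may thus analyze exact samples.

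Fix $A$, and let $y^\circ$ be an optimal estimate. Put $s(y)=\operatorname{sign}\langle y^\circ,y\rangle$ and $\nu=\mathbb E[s(Y)Y\mid A]$, where $\operatorname{sign}0=1$. The optimal conditional overlap is $\langle y^\circ,\nu\rangle/n\le\|\nu\|_1/n$. Every $\hat y$ has conditional expected overlap at least $\langle\hat y,\nu\rangle/n$.

From $M=\lceil\log n\rceil$ samples $Y^1,\dots,Y^M$, form $\hat\nu=\frac1M\sum_is(Y^i)Y^i$. Then
$$\mathbb E\|\hat\nu-\nu\|_1\le n/\sqrt M,\qquad\langle\operatorname{sign}\hat\nu,\nu\rangle\ge\|\nu\|_1-2\|\hat\nu-\nu\|_1.$$
Hence $\operatorname{sign}\hat\nu$ is within $2/\sqrt M$ of optimal in expectation.

We do not know the signs $s(Y^i)$, so we try all $2^M=\mathrm{poly}(n)$ choices. We keep the candidate with the largest average overlap against $n$ further samples. By Hoeffding's inequality, this selection loses $o(1)$. The expected overlap is $\mathrm{opt}-o(1)$ along an infinite sequence of $n$, so the family has no gap.

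*Exact recovery.* Use the injective map in Fact 1, and take $D=\lceil6\log n/(p-q)^2\rceil$. Now $g(X)$ determines $X$, so (i) and (iv) give exact recovery. The proof of opacity is unchanged.

For the sharp edge count, modify item 5 of the construction. Omit $H_j$, and run the scheme of Theorem 1(b) separately on each set $V_j\cup\{u_j\}$. These sets have a common size $N$ with $\sqrt n\le N\le n/K+1$, and $u_j$ is the last node of its set.

The pairs within each set are of the second kind in the simulation argument, so (ii) and opacity still hold. The $K$ schemes recover all offsets with total error probability $K\cdot o(N/n)=o(1)$. Summing the edge bounds of Appendix A.2, and adding $o(n)$ edges for the rest of the graph, gives at most $(1+\varepsilon)\frac{n\log n}{2\kappa}$ edges with probability $1-o(1)$. ∎

### B.3 Proof of Theorem 5

*Membership.* Choose distinct nodes $u,v$ uniformly. Let $P_+$ and $P_-$ be the laws of $(A,u,v)$ given $y_uy_v=1$ and $y_uy_v=-1$. Both have polynomial-size samplers, up to exponentially small error. With $c_{uv}=\mathbb E[y_uy_v\mid A]$, we have $d_{\mathrm{TV}}(P_+,P_-)=\mathbb E|c_{uv}|$.

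If $\mathrm{opt}\ge0.99$, an optimal estimator gives
$$\mathbb E|c_{uv}|\ge\mathbb E[\hat y_u\hat y_vy_uy_v]=\frac{n\,\mathbb E[\mathrm{ov}(\hat Y,Y)^2]-1}{n-1}\ge2(0.99)^2-1>0.9.$$
If $\mathrm{opt}\le0.01$, let $Y'$ be a posterior sample, which is itself an estimator. Then
$$(\mathbb E|c_{uv}|)^2\le\mathbb E[c_{uv}^2]\le\mathbb E[\mathrm{ov}(Y',Y)^2]\le\mathrm{opt},$$
so the distance is at most $0.1$. This reduces our problem to the one in Fact 3.

*Hardness.* Take circuits $C_0,C_1$ as in Fact 3, with $\eta=10^{-9}$. Put $K=10^5$ and
$$g(X_1,\dots,X_K,r_1,\dots,r_K)=\big(C_{X_j}(r_j)\big)_{j\le K}.$$
Apply Theorem 3 with a large constant $D$, and with $n$ sufficiently large and polynomial in the size of $g$.

If the distance is at least $1-\eta$, then $X_1,\dots,X_K$ can be inferred from $g(X)$ with error probability at most $K\eta$. By (i) and (iii), $\mathrm{opt}\ge0.99$.

If the distance is at most $\eta$, then the joint law of $(X_1,\dots,X_K)$ and $g(X)$ is within $K\eta$ of one in which they are independent. In the independent case, the variable in (5) satisfies $\mathbb E|Z|\le K^{-1/2}$ for every estimator. By (ii),
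$$\mathrm{opt}\le K^{-1/2}+K\eta+\frac1{\log n}+\frac1n\le0.01.$$
This completes the reduction. ∎
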